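# A Runge Phenomenon in Single-Fit Prediction-Powered Inference: The Critical Ridge Exponent for a Gaussian Kernel and Covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Kim (2026) give an oracle central limit theorem for prediction-powered mean estimation from a single kernel ridge fit. They assume that the ridge satisfies $\lambda_n\to0$ and $n\lambda_n\to\infty$, and that the smoother is stable. We determine how far a polynomial ridge $\lambda_n=n^{-a}$ can be lowered in the design of their simulations: one standard normal covariate, a Gaussian kernel of fixed bandwidth $\ell$, and a limiting labeling fraction in $(0,1)$. The critical exponent is
$$a^*(\ell)=\sqrt{1+4/\ell^2}\;\operatorname{arsinh}(\ell/2).$$
For $0<a<a^*$, the oracle limit holds for every response with finite positive variance. For $a>a^*$, root-$n$ consistency fails for a logistic regression curve of any given positive slope and almost every location. Along a subsequence, the error is then $n^{-1/2}\exp\{\Theta(\sqrt{\log n\log\log n})\}$, and no square-integrable response gives a larger order in the exponent. The failure occurs even without noise, and no rectifier computed from the labeled sample removes it.

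**Keywords:** prediction-powered inference; semi-supervised inference; kernel ridge regression; Runge phenomenon.

## 1 Introduction

Prediction-powered inference (PPI) [1] estimates a population quantity from many covariates and fewer labels. For a mean, it averages the predictions of a fitted rule and adds the mean labeled residual, called the rectifier. If the rule is learned from those same labels, one can either cross-fit [20] or fit once and analyze the resulting dependence. Lee and Kim [10] develop the second option for kernel ridge regression (KRR), with a correction to the estimated variance. Their Theorem 5.2 gives the same limit law as an oracle who knows the regression function. It assumes $\lambda_n\to0$, $n\lambda_n\to\infty$ and several stability conditions.

Other analyses of label reuse also give sufficient conditions. Chen, Syrgkanis and Austern [3] require leave-one-out stability of order $o(n^{-1/2})$. With the usual stability bound for KRR [2], this means $\sqrt n\lambda_n\to\infty$. Chernozhukov et al. [4] impose conditions on how the fit depends on its training data. Hirshberg, Maleki and Zubizarreta [9] reach $\lambda_n\asymp1/n$ on a compact domain, for a regression function in the kernel's Hilbert space.

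These results do not say whether $1/n$ is a real barrier. It might seem harmless to go much lower. With a Gaussian kernel and a Gaussian covariate, a polynomial ridge leaves a population effective dimension of only $O(\log n)$. We show that there is a barrier in this design, and we locate its exponent. Throughout, the covariate is one-dimensional, the bandwidth is fixed, and the ridge is at least a fixed negative power of $n$.

There are two contributions:

- **I. The oracle limit below the critical exponent.** If $\lambda_n\to0$ and $\lambda_n\ge n^{-a}$ for some $a<a^*(\ell)$, the oracle limit needs only a second moment.
- **II. A lower bound above it.** If $\lambda_n=n^{-a}$ with $a>a^*(\ell)$, the estimator is not root-$n$ consistent for almost every translate of a logistic curve or of Runge's function.

For (**I**), no smoothness, homoscedasticity or stability is assumed. Since $a^*(\ell)>1$, the range includes ridges with $n\lambda_n\to0$.

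For (**II**), we show that a small approximation error in the center of the design produces predictions larger than $\sqrt n$ at a few extreme unlabeled covariates. An upper bound valid for all responses matches the resulting loss, up to the constant in its exponent. Because $a^*(\ell)\to1$ as $\ell\to0$, the exponent in Lee and Kim's tuning condition can be improved for each bandwidth, but not for all bandwidths at once.

Section 2 fixes the setting. Sections 3 and 4 treat the two sides of the critical exponent. Section 5 returns to the simulation design of [10], and Section 6 concludes. Proofs are in the Appendix.

## 2 Background

### 2.1 Setup and notation

Let $X\sim\mathcal N(0,1)$, with density $\varphi$, and assume $0<\operatorname{Var}(Y)<\infty$. Write
$$m_0(x)=\mathbb E[Y\mid X=x],\qquad \varepsilon=Y-m_0(X),\qquad\theta_0=\mathbb E[Y].$$
We observe $n$ i.i.d. labeled pairs $(X_j,Y_j)$, $j\in S$, and $N$ i.i.d. covariates, with $n/N\to f\in(0,1)$. The labeled sample may be independent of the $N$ units or a simple random subsample of them. Both designs appear in [10], and all our results cover both. In either case, at least $N-n$ unlabeled covariates are independent of the labeled sample.

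The population, labeled and full-covariate averages are $P$, $P_n$ and $P_N$. We put
$$\Lambda_n=\sqrt{\log n\,\log\log n}.$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\exp\{-(x-x')^2/(2\ell^2)\}$. Set
$$\eta=\operatorname{arsinh}(\ell/2),\qquad\gamma=\tfrac12\coth\eta,\qquad a^*=a^*(\ell)=\eta\coth\eta .$$
The kernel's eigenvalues and orthonormal eigenbasis in $L_2(P)$ are [14, Section 4.3.1]
$$\mu_k=(1-e^{-2\eta})e^{-2\eta k},\qquad \phi_k(x)=\gamma^{1/4}h_k(\sqrt\gamma\,x)\,\varphi(x)^{-1/2},\qquad k\ge0,$$
where $h_k$ are the orthonormal Hermite functions.

### 2.2 Single-fit prediction-powered inference

Let $\mathcal G=\mathbb R\oplus\mathcal H$. For $g=\alpha+g_0\in\mathcal G$, write $|g|_{\mathcal H}$ for the norm of $g_0$. KRR with an unpenalized intercept and the single-fit estimator are
$$\widehat m=\arg\min_{g\in\mathcal G}\big\{P_n(Y-g)^2+\lambda_n|g|_{\mathcal H}^2\big\},\qquad \widehat\theta=P_N\widehat m+P_n(Y-\widehat m).$$

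Write $\widehat m(x)=s(x)^\top Y_S$, and let $H$ be the hat matrix. Since $H$ is symmetric and fixes constants, $\widehat\theta=\mathbf c^\top Y_S$ with $\mathbf c=P_Ns$. Put $\mathrm{RSS}=nP_n(Y-\widehat m)^2$ and $\widehat\sigma^2=\mathrm{RSS}/(n-\operatorname{tr}H)$. The uncorrected variance estimate and the corrected one of [10] are
$$\widehat V_0=\frac{\operatorname{Var}_N(\widehat m)}N+\frac{\mathrm{RSS}}{n^2},\qquad
\widehat V_{\rm VC}=\frac{\operatorname{Var}_N(\widehat m)-\widehat\sigma^2P_N\|s\|_2^2}N+\widehat\sigma^2\|\mathbf c\|_2^2 ,$$
where $\operatorname{Var}_N$ is the variance under $P_N$.

We say that the *oracle limit* holds if
$$\sqrt N(\widehat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,\sigma_f^2),\qquad N\widehat V_{\rm VC}\xrightarrow{p}\sigma_f^2:=\operatorname{Var}\{m_0(X)\}+f^{-1}\mathbb E[\varepsilon^2].\tag{1}$$

## 3 Asymptotic theory: below the critical exponent

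**Theorem 3.1.** *In the setting of Section 2, suppose $\lambda_n\to0$ and $\lambda_n\ge n^{-a}$ for some $a<a^*(\ell)$. Then the oracle limit (1) holds.*

**Relation to the stability conditions.** Theorem 5.2 of [10] assumes $\max_i\|s(X_i)\|_2^2=O_p(1/n)$. This condition fails throughout the range of Theorem 3.1.

To see why, let $\widehat\phi_k$ be the fit to the responses $\phi_k(X_j)$. For fixed $J$, the labeled Gram matrix of $\phi_0,\dots,\phi_J$ tends to the identity. Hence $\sum_{k\le J}\widehat\phi_k(x)^2\le\{1+o_p(1)\}\,n\|s(x)\|_2^2$ uniformly in $x$. The proof of Theorem 3.1 gives $P_N\widehat\phi_k^2\to1$ in probability. Since $J$ is arbitrary, $nP_N\|s\|_2^2\to\infty$ in probability.

**Relation to previous work.** The proof controls leverage, as Portier and Segers [12] do for least-squares control variates. We bound leverage through fractional powers of the kernel, an idea familiar from the embedding condition in [7]. Here those powers are unbounded. Comparing their growth with the range of the sample gives $a^*$.

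## 4 Asymptotic theory: above the critical exponent

### 4.1 A lower bound for logistic and Runge regression functions

Fix $\beta>0$ and one of the functions
$$\psi(x)=\frac1{1+e^{-x}},\qquad\psi(x)=\frac1{1+x^2}.$$
For $t\in\mathbb R$, let $\mathbb P_t$ be a law with $X\sim\mathcal N(0,1)$,
$$m_0(x)=\psi_t(x):=\psi\{\beta(x-t)\},\qquad\operatorname{Var}(Y\mid X)\le\bar\sigma^2 .$$
We assume that $\bar\sigma^2<\infty$ is fixed and that $\mathbb P_t$ is measurable in $t$. Examples are additive Gaussian noise, no noise, and the usual logistic model for binary labels.

**Theorem 4.1.** *In the setting of Section 2, let $\lambda_n=n^{-a+o(1)}$ with $a^*(\ell)<a<\infty$. There is $c=c(a,\ell)>0$ with the following property. Let $\Delta_n$ be any statistic of the labeled sample, and put $\widetilde\theta=P_N\widehat m+\Delta_n$. Then, for every $T<\infty$,*
$$\int_{-T}^T\Big[\mathbb P_t\big(\sqrt n\,|\widetilde\theta-\theta_0|\le e^{c\Lambda_n}\big)+\mathbb P_t\big(n\widehat V_{\rm VC}\le e^{c\Lambda_n}\big)\Big]\,dt\longrightarrow0 .$$
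*In particular, along one subsequence both probabilities tend to zero for almost every $t$. For each such $t$, the estimator $\widetilde\theta$ is not root-$n$ consistent.*

The theorem covers $\widehat\theta$. It also covers the version of cross-fitted PPI in [10] that imputes with the full fit and rectifies with out-of-fold residuals.

The factor $e^{c\Lambda_n}$ exceeds every power of $\log n$, whereas the labeled mean is always root-$n$ consistent. Along the subsequence, any interval centered at $\widetilde\theta$ with length $O_p(n^{-1/2})$ therefore has coverage tending to zero, whatever variance estimate it uses.

**Mechanism.** The covariates extend to about $\sqrt{2\log n}$. Near this edge the labeled points are sparse. Once $a>a^*$, a function of unit penalized empirical norm can be as large as $\sqrt n\,e^{c\Lambda_n}$ between them.

This alone does not show that a fixed bounded response triggers such growth. The main step of the proof shows that it does. For most $t$, the response $\psi_t$ attains the maximal growth up to a factor $e^{-o(\Lambda_n)}$.

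**Relation to previous work.** Runge [16] found that polynomial interpolants of an analytic function can diverge. Platte and Driscoll [11] analyzed the same effect for Gaussian radial basis interpolation. Glasserman and Yu [8] showed, in an option-pricing problem, that polynomial regression on Gaussian data needs a sample size exponential in the degree. Theorem 4.1 concerns a penalized fit that is far from interpolating, evaluated only on a second sample of comparable size.

Two devices in the proof have classical origins. Placing zeros of a Chebyshev-type polynomial at the outermost nodes follows the approach of Coppersmith and Rivlin [6]. Identity (9) below adapts the standard identity for orthogonal-polynomial functions of the second kind [18]. The ridge penalty destroys the positivity that makes the classical identity useful, and we replace that positivity by an analytic continuation argument.

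### 4.2 A matching upper bound and the variance correction

**Theorem 4.2.** *In the setting of Section 2, let $\lambda_n\ge n^{-b}$ for some $b<\infty$.*

**(i) Error bound.** *There is a constant $C$ such that, with probability tending to one over the covariates, every response vector satisfies*
$$|\widehat\theta-P_nY|\le n^{-1/2}e^{C\Lambda_n}(P_nY^2)^{1/2}.$$

**(ii) Variance correction.** *In probability, $N\|\mathbf c\|_2^2\to1/f$ and $\sqrt N\max_j|\mathbf c_j|\to0$. Moreover, $|\widehat V_{\rm VC}-\widehat V_0|\le o_p(1)\widehat V_0$ uniformly over response vectors.*

Part (i) shows that $\Lambda_n$ is the correct order in Theorem 4.1. Part (ii) shows that the two conditions on $\mathbf c$ in [10] hold on both sides of the threshold, so they cannot detect the failure. It also shows that, in this design, the variance correction has no first-order effect at any polynomial ridge.

### 4.3 Regression functions that avoid the failure

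**Theorem 4.3.** *In the setting of Section 2, suppose $\operatorname{Var}(Y\mid X)$ is bounded and*
$$\frac{-\log|P(m_0\phi_k)|}{\sqrt{k\log k}}\longrightarrow\infty\qquad(k\to\infty).\tag{2}$$
*Then (1) holds for $\lambda_n=n^{-a+o(1)}$ with any $a\in(0,\infty)$.*

Noise of bounded conditional variance is thus harmless at every polynomial ridge. The failure in Theorem 4.1 comes from approximation error.

## 5 Implications for the simulation design

The critical exponent takes the following values.

| $\ell$ | 0.1 | 0.5 | 1 | 2 | 5 |
|---|---|---|---|---|---|
| $a^*(\ell)$ | 1.0008 | 1.0203 | 1.0760 | 1.2465 | 1.7741 |

The experiments in [10] use $\ell=0.1$ and $\lambda_n\propto n^{-1/2}$, so Theorem 3.1 applies to them. At that bandwidth, a theorem covering logistic regression functions can improve the exponent $1$ by less than $0.001$.

The two regression functions in those experiments are combinations of a line, sinusoids and Gaussian bumps. Their coefficients decay geometrically (Section A.1), so they satisfy (2). They would not exhibit the failure at any polynomial ridge.

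These are limit statements, and we report no simulations. The proof of Theorem 4.1 gains only a factor $\sqrt{\log\log n}$ in an exponent, so the failure may set in very late. Likewise, Theorem 4.2 is compatible with the small-sample benefit of the correction reported in [10].

## 6 Conclusion

For a Gaussian kernel and one Gaussian covariate, the exponent $a^*(\ell)$ separates the oracle limit for all square-integrable responses from failure in a logistic model. We have not settled the boundary case $a=a^*$, ridges smaller than every power of $n$, or higher dimensions. The lower bound allows an exceptional null set of locations and, at a fixed location, is proved along a subsequence. It does not cover the fold-averaged version of cross-fitted PPI.

## Appendix A: Proofs of the theoretical results

### A.1 Preliminaries: notation, standard facts, and roadmap

Write $\lambda=\lambda_n$ and $R=\sqrt{2\log n}$, so that $R\sqrt{\log R}\sim\Lambda_n$. Since $nP(|X|>R)\to0$, all covariates lie in $[-R,R]$ with probability tending to one. Positive constants $c,C$ may change between lines, but they do not depend on $n$ or on the data. Inequalities are asserted for large $n$.

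**Representers.** Give $\mathcal G$ the Hilbert inner product
$$\langle g,g'\rangle_\lambda=P_n(gg')+\lambda\langle g,g'\rangle_{\mathcal H},$$
where the second term ignores intercepts. The normal equations are $\langle\widehat m,g\rangle_\lambda=P_n(Yg)$. They imply $\|\widehat m\|_\lambda^2\le P_nY^2$.

Let $u_x$ represent evaluation at $x$, and define
$$v(x)=\|u_x\|_\lambda=\sup_{\|g\|_\lambda\le1}|g(x)|\ge1,\qquad D_n=\sup_{\|g\|_\lambda\le1}|(P_N-P_n)g| .$$
Since $\widehat m(x)=P_n(Yu_x)$, we have
$$s_j(x)=u_x(X_j)/n,\qquad\|s(x)\|_2^2\le v(x)^2/n,\qquad\operatorname{tr}H=P_nv^2.\tag{3}$$

**Standard facts.**

**(F1) Hermite functions** [18, 19]. They are uniformly bounded, and $yh_k=\sqrt{(k+1)/2}\,h_{k+1}+\sqrt{k/2}\,h_{k-1}$. The generating function and Mehler's formula are
$$\sum_k\frac{h_k(y)w^k}{\sqrt{k!}}=\pi^{-1/4}e^{-y^2/2+\sqrt2yw-w^2/2},\qquad\sum_kr^kh_k(y)^2=\frac{e^{-y^2(1-r)/(1+r)}}{\sqrt{\pi(1-r^2)}}\quad(0<r<1).$$

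**(F2) The Gaussian space** [17]. The complexification of $\mathcal H$ consists of the entire functions with
$$|g|_{\mathcal H}^2=\int_{\mathbb C}|g|^2d\omega<\infty,\qquad d\omega(\zeta)=(\pi\ell^2)^{-1}e^{-2(\operatorname{Im}\zeta)^2/\ell^2}\,d\mathrm{Area}(\zeta).$$
They satisfy $|g(z)|\le|g|_{\mathcal H}\,e^{(\operatorname{Im}z)^2/\ell^2}$.

**(F3) Polynomials** [13, 18]. If $\deg p\le J$, then $\sup_{[-1,1]}|p|^2\le\frac12(J+1)^2\int_{-1}^1|p|^2$. Bernstein's lemma gives $|p(w)|\le e^{J\mathfrak g(w)}\sup_{[-1,1]}|p|$, where
$$\mathfrak g(w)=\operatorname{arcosh}\frac{|w-1|+|w+1|}2\le\min\Big\{|w|,\sqrt{2\operatorname{dist}(w,[-1,1])}\Big\}.$$

**(F4) Two-constants theorem** [13]. Let $F$ be analytic on a half-disk and continuous on its closure, with $|F|\le B$. Suppose $|F|\le\delta\le B$ on a boundary arc that has harmonic measure $q$ from an interior point $w$. Then $|F(w)|\le\delta^qB^{1-q}$.

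**(F5) Kolmogorov–Rogozin inequality** [15]. Put $Q(W;b)=\sup_y\mathbb P(y\le W\le y+b)$. For i.i.d. $W_i$ and an absolute constant $C$,
$$Q\Big(\sum_{i\le J}W_i;b\Big)\le C\,\big[J\{1-Q(W_1;b)\}\big]^{-1/2}.$$

**Coefficients of elementary functions.** Let $m(x)=e^{-Ax^2+Bx}$ with $A\ge0$ and $B\in\mathbb C$. Integrating the generating function gives
$$\sum_kP(m\phi_k)\frac{w^k}{\sqrt{k!}}=\text{const}\cdot e^{\vartheta w^2/2+B'w},\qquad|\vartheta|<1 .$$
Cauchy's estimate on $|w|^2=k/\vartheta'$, with $|\vartheta|<\vartheta'<1$, shows that the coefficients decay geometrically. The recurrence extends this to $m(x)=x$. For $m=1$ we have $\vartheta=e^{-2\eta}$ and $B'=0$, and comparing coefficients gives
$$(P\phi_k)^2\le C\mu_k.\tag{4}$$

Section A.2 proves Theorem 4.2. Section A.3 proves Theorems 3.1 and 4.3. Section A.4 proves Theorem 4.1.

### A.2 Growth bounds and the variance correction

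Define $r>0$ by $n\varphi(r)=\log^4n$, and let $I=[-r,r]$. Then $0<R-r\le C(\log R)/R$.

**Lemma A.1 (Growth of the unit ball).** *Let $\lambda\ge n^{-b}$. There is an event $\mathcal A_n$, determined by the labeled covariates and with probability tending to one, on which the following hold. All labeled covariates lie in $[-R,R]$, and every $g\in\mathcal G$ with $\|g\|_\lambda\le1$ satisfies:*

*(a) $|g(x)|\le C(\log n)\,\varphi(x)^{-1/2}$ for $x\in I$;*

*(b) $|g(z)|\le C\sqrt n\,\exp\{CR^2\sqrt{\operatorname{dist}(z,I)/R}\}$ for complex $|z|\le4R$;*

*(c) $|g(z)|\le e^{C_TR}$ for $|z|\le T$, for each fixed $T$.*

*In addition, with probability tending to one,*
$$\sqrt n\,D_n+P_Nv^2+P_nv^2\le e^{C\Lambda_n}.\tag{5}$$

**Proof.**

**Step 1 – Polynomial approximation.** We have $|g|_{\mathcal H}\le n^{b/2}$. By (F2), the component of $g$ in $\mathcal H$ is at most $n^C$ in modulus on $|z|\le8R$. Taylor truncation at a degree $J=\lceil C\log n\rceil$ therefore gives a real polynomial $p$ with $|g-p|\le1/n$ on $|z|\le4R$.

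Likewise, there is a real polynomial $q$ of degree $O(\log n)$ with $|q(z)e^{z^2/4}-1|\le1/2$ on $|z|\le R$. By (F3), every real polynomial $p$ of degree at most $J$ satisfies
$$\sup_Ip^2\varphi\le C\sup_I(pq)^2\le C(\log^2n)\,P(p^21_I).\tag{6}$$

**Step 2 – The empirical Gram matrix.** Let $e_0,\dots,e_J$ be orthonormal polynomials for $1_IP$. By (6), $\sum_ie_i^2\le Cn/\log^2n$ on $I$. Hence the matrix $\{P_n(e_ie_{i'}1_I)\}$ has expected squared Frobenius distance at most $C(J+1)/\log^2n$ from the identity. This tends to zero. (This is the usual Christoffel-function argument; see [5].)

Let $\mathcal A_n$ be the event that this distance is at most $1/2$ and that the labeled covariates lie in $[-R,R]$. On $\mathcal A_n$, the polynomial approximating $g$ satisfies $P(p^21_I)\le2P_np^2\le8$.

Now (6) gives (a), as well as $\sup_I|p|\le C\sqrt n$ and $\sup_I|pq|\le C\log n$. Bernstein's lemma applied to $p$ gives (b). Applied to $pq$, with $\mathfrak g(z/r)\le T/r$, it gives (c).

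**Step 3 – Averages.** There are $O_p(\log^4n)$ covariates outside $I$. With probability tending to one they all lie in $[-R,R]$, where (b) gives $v\le\sqrt n\,e^{C\Lambda_n}$. On $I$, the square of the bound in (a) has $P$-integral $O(R\log^2n)$. Markov's inequality now bounds $P_Nv^2+P_nv^2$ as claimed.

Finally, uniformly over the unit ball,
$$|(P_N-P_n)g|\le\frac2n+\Big[8\sum_{i\le J}\{(P_N-P_n)(e_i1_I)\}^2\Big]^{1/2}+(P_N+P_n)(v1_{I^c}).$$
The middle term is $O_p(\sqrt{J/n})$. The last is $O_p(n^{-1/2}e^{C\Lambda_n}\log^4n)$. Enlarging $C$ proves (5). ∎

**Proof of Theorem 4.2.** We have $\widehat\theta-P_nY=(P_N-P_n)\widehat m$. Part (i) follows from (5) and $\|\widehat m\|_\lambda^2\le P_nY^2$.

The constant function $1$ represents $P_n$. Thus $P_N$ is represented by $1+w$, where $\|w\|_\lambda=D_n$ and $P_nw=0$. It follows that $\mathbf c_j=\{1+w(X_j)\}/n$, so
$$1\le n\|\mathbf c\|_2^2\le1+D_n^2,\qquad\max_j|\mathbf c_j|\le n^{-1}+n^{-1/2}D_n .$$
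Since $D_n\to0$ in probability, the two limits in (ii) hold. Also,
$$\widehat V_{\rm VC}-\widehat V_0=\frac{\mathrm{RSS}}{n^2}\left\{\frac{n\|\mathbf c\|_2^2-(n/N)P_N\|s\|_2^2}{1-\operatorname{tr}H/n}-1\right\}.$$
The expression in braces depends only on the covariates. By (3) and (5), it is $o_p(1)$. Since $\mathrm{RSS}/n^2\le\widehat V_0$, this proves (ii). ∎

### A.3 The oracle limit

**Lemma A.2 (Reduction).** *Let $\lambda\ge n^{-b}$. Suppose there are deterministic functions $g_n$ with $P(g_n-m_0)^2\to0$ and*
$$(P_N-P_n)(\widehat m-g_n)=o_p(n^{-1/2}),\qquad(P_N+P_n)(\widehat m-g_n)^2=o_p(1).$$
*Then (1) holds.*

**Proof.** By the Chebyshev and Markov inequalities, both statements remain true with $m_0$ in place of $g_n$. Use the decomposition from [10],
$$\widehat\theta-\theta_0=(P_N-P)m_0+P_n\varepsilon+(P_N-P_n)(\widehat m-m_0).$$
The first two terms are uncorrelated and jointly asymptotically normal in either design. This gives the limit law. Moreover, $\operatorname{Var}_N(\widehat m)\to\operatorname{Var}\{m_0(X)\}$ and $\mathrm{RSS}/n\to\mathbb E[\varepsilon^2]$ in probability. Theorem 4.2(ii) transfers the resulting limit from $\widehat V_0$ to $\widehat V_{\rm VC}$. ∎

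**Proof of Theorem 3.1.**

**Step 1 – Population leverage.** Put $\|g\|_*^2=Pg^2+\lambda|g|_{\mathcal H}^2$. Let $\Phi(x)$ represent evaluation at $x$ in this norm, and let $L(x)=\|\Phi(x)\|_*^2$.

If $\|g\|_*\le1$, then $|g|_{\mathcal H}\le\lambda^{-1/2}$, and the intercept of $g$ is at most $2\lambda^{-1/2}$ in modulus. Put $t_k=\mu_k/\lambda$. By (4), $|P(g\phi_k)|\le C\min(1,\sqrt{t_k})$. The expansion of $g$ thus converges locally uniformly, and
$$\sqrt{L(x)}\le C\sum_k\min(1,\sqrt{t_k})\,|\phi_k(x)| .$$
Minkowski's inequality gives $PL\le C\log^2n$.

Fix $\tau\in(0,1)$. The $t_k$ form a geometric sequence, so $\sum_k\min(1,t_k)t_k^{-\tau}\le C_\tau$. Cauchy–Schwarz and Mehler's formula give
$$L(x)\le C\sum_kt_k^\tau\phi_k(x)^2\le C\lambda^{-\tau}e^{(1-q_\tau)x^2/2},\qquad q_\tau=\coth\eta\,\tanh(\eta\tau)\in(0,1).$$
Since $q_\tau/\tau\to a^*$ as $\tau\to0$, we can choose $\tau$ with $\delta=q_\tau-a\tau>0$. Then
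$$\sup_{|x|\le R}L(x)\le Cn^{1-\delta},\qquad P(L1_{|X|>R})\le Cn^{-\delta}.\tag{7}$$

**Step 2 – Estimation error.** Let $g_n$ minimize $P(Y-g)^2+\lambda|g|_{\mathcal H}^2$, and put $e=Y-g_n(X)$. Then $Pe^2\le\mathbb E[Y^2]$. Density of $\mathcal H$ in $L_2(P)$ gives $P(g_n-m_0)^2\to0$.

Truncate at $|X|=R$, which leaves the sample unchanged with probability tending to one. Bound the truncated averages by their second moments, and the omitted expectations by (7) and Cauchy–Schwarz. This yields
$$\|(P_n-P)(\Phi\otimes\Phi)\|_{\rm HS}=O_p(n^{-\delta/2}\log n),\qquad\|(P_n-P)(e\Phi)\|_*=O_p(n^{-\delta/2}).$$
By the first bound, with probability tending to one, $\|g\|_\lambda^2\ge\frac12\|g\|_*^2$ for all $g$. The normal equations give $\langle\widehat m-g_n,g\rangle_\lambda=(P_n-P)(eg)$. Therefore $\|\widehat m-g_n\|_*=O_p(n^{-\delta/2})$.

**Step 3 – Assemble.** The bound on $PL$ gives $\|(P_N-P_n)\Phi\|_*=O_p(n^{-1/2}\log n)$ and $(P_N+P_n)L=O_p(\log^2n)$. With Step 2, these verify the conditions of Lemma A.2. ∎

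**Proof of Theorem 4.3.** Let $g_n=\sum_{k\le\epsilon\log n}P(m_0\phi_k)\phi_k$, where $0<2\eta\epsilon<a/2$. Then $\lambda|g_n|_{\mathcal H}^2\le Cn^{-a/3}$. By (2), $P(m_0-g_n)^2=o(e^{-C\Lambda_n})$ for every $C$. The normal equations give
$$\|\widehat m-g_n\|_\lambda\le\big\{P_n(m_0-g_n)^2+\lambda|g_n|_{\mathcal H}^2\big\}^{1/2}+\Big\|\frac1n\sum_{j\in S}\varepsilon_ju_{X_j}\Big\|_\lambda .$$
Given the covariates, the last term has second moment at most $CP_nv^2/n$. Hence $\|\widehat m-g_n\|_\lambda=o_p(e^{-C\Lambda_n})$ for every $C$. Now apply (5) and Lemma A.2. ∎

### A.4 The lower bound

Assume from now on that $\lambda=n^{-a+o(1)}$ with $a>a^*>1$. We use Lemma A.1 with $b=a+1$.

**Lemma A.3 (Growth at the edge of the sample).** *There is $c_1=c_1(a,\ell)>0$ such that the following holds with probability tending to one. The labeled covariates determine a set $E_n\subset[3R/4,R]$ with $nP(E_n)\ge R^{1/4}/2$, on which*
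$$\min_{j\in S}|x-X_j|\ge R^{-2},\qquad v(x)\ge\sqrt n\,e^{c_1\Lambda_n}.$$

**Proof.**

**Step 1 – The set.** Define $x_1,x_2$ by $nP(X>x_1)=R^{1/2}$ and $nP(X>x_2)=R^{1/4}$. The normal hazard rate is asymptotic to its argument. Hence
$$x_1\sim R,\qquad x_2<R,\qquad x_2-x_1\sim\frac{\log R}{4R},\qquad n\varphi(x_2)\le2R^{5/4}.$$
With probability tending to one, the set $S'=\{j\in S:|X_j|>x_1\}$ has at most $3\sqrt R$ elements, and all labeled covariates lie in $[-R,R]$.

Let $E_n$ be $[x_2,R]$ with the $R^{-2}$-neighborhoods of the labeled covariates removed. This removes probability $O(R^{-1/4}/n)$, so $nP(E_n)\sim R^{1/4}$.

**Step 2 – A function large at $x$.** Fix a small $\epsilon\in(0,1)$. Let $\mathcal V_J=\operatorname{span}(\phi_0,\dots,\phi_J)$, with $J=\lceil(1+\epsilon)\gamma\log n\rceil$. For $x\in E_n$, let $\pi_k$ be the Poisson probabilities with mean $\gamma x^2/2\le\gamma\log n$. Put $G=\sum_{k\le J}\sqrt{\pi_k}\,\phi_k$.

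By (F1), $\sum_{k\ge0}\sqrt{\pi_k}\,h_k(\sqrt\gamma x)=\pi^{-1/4}$. Poisson tail bounds give $\sum_{k>J}\sqrt{\pi_k}\to0$ uniformly in $x$. Thus
$$PG^2\le1,\qquad G(x)\ge c\,\varphi(x)^{-1/2}\ge c\sqrt n/R.$$
By Markov's inequality, with probability tending to one, $P_nG^2\le P_n\sum_{k\le J}\phi_k^2\le R^3$ for all these $G$ simultaneously.

**Step 3 – Amplification.** Let $T_d$ be the Chebyshev polynomial of degree $d=\lfloor\epsilon\log n\rfloor$, and set
$$g(y)=G(y)\,T_d(y/x_1)\prod_{j\in S'}\frac{y-X_j}{2R}.$$
This function vanishes on the points of $S'$. At every other labeled point, $|g|\le|G|$. Hence $P_ng^2\le R^3$.

The function $g$ is $G$ times $d'\le2\epsilon\log n$ linear factors. Each has the form $\alpha(y-y')/R$ with $|\alpha|\le3$ and $|y'|\le R$. By the recurrence in (F1), each factor raises the top index by one and multiplies the $L_2(P)$ norm by at most a constant depending on $\ell$. Since $2\eta\gamma=a^*$,
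$$\lambda|g|_{\mathcal H}^2\le\lambda\,\frac{C^{d'}}{\mu_{J+d'}}\le n^{-a+a^*+C\epsilon+o(1)} .$$
Choose $\epsilon$ so that this tends to zero. Then $\|g\|_\lambda^2\le R^3+1$.

Finally, $x/x_1-1\ge(\log R)/(5R^2)$, so $T_d(x/x_1)\ge\exp(c\epsilon R\sqrt{\log R})$. At $x$, the product over $S'$ has modulus at least $(2R^3)^{-3\sqrt R}=e^{-o(R)}$. The bound $v(x)\ge|g(x)|/\|g\|_\lambda$ proves the lemma. ∎

From here on, let $\mathcal A_n$ also include the event of Lemma A.3. For $x\in E_n$, define
$$u=u_x/v(x),\qquad\mathcal E=\mathcal E_x=u\,P_n-v(x)^{-1}\delta_x .$$
Then $\|u\|_\lambda=1$ and $u(x)=v(x)$. The signed measure $\mathcal E$ is supported in $[-R,R]$ and has total variation at most $2$. For every function $m$ and every $g\in\mathcal G$,
$$s(x)^\top m(X_S)-m(x)=v(x)\,\mathcal E(m),\qquad\mathcal E(g)=-\lambda\langle u,g\rangle_{\mathcal H}.\tag{8}$$
The second identity extends linearly to complex $g$.

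The next lemma is the main step. It shows that $\mathcal E$, although defined by a point at the edge, responds to a singularity near the origin.

**Lemma A.4 (Lower bound for the Cauchy transform).** *Fix $y_0>0$. There is $C_1$ such that, on $\mathcal A_n$ and for every $x\in E_n$, the function $\mathcal C(z)=\int(y-z)^{-1}d\mathcal E(y)$ satisfies*
$$\max_{|t|\le1}|\mathcal C(t+iy_0)|\ge e^{-C_1R}.$$

**Proof.** Put $Q_zu(y)=\{u(y)-u(z)\}/(y-z)$ and $\nu=u\mathcal E=u^2P_n-\delta_x$. For $z\notin[-R,R]$,
$$u(z)\,\mathcal C(z)=\int\frac{d\nu(y)}{y-z}-\mathcal E(Q_zu).\tag{9}$$
The last term is entire in $z$.

**Step 1 – Normalization.** Let $\nu_k=\int(y-x)^kd\nu(y)$, and set
$$M=|\nu_0|+|\nu_1|/R+\nu_2/R^2 .$$
We have $|\nu_0|=\lambda|u|_{\mathcal H}^2=1-P_nu^2$. The measure $(y-x)^2d\nu(y)$ is nonnegative, and Lemma A.3 gives $\nu_2\ge R^{-4}P_nu^2$. Thus $M\ge R^{-6}$.

**Step 2 – The penalty term.** Let $\Omega_\kappa=\{z:\operatorname{dist}(z,[-R,R])<\kappa R\}$, and put $U=\sup_{\Omega_{2\kappa}}|u|$. By Lemma A.1(b), $U\le Cn^{1/2+C\sqrt\kappa}$. Since $a>1$, we can fix $\kappa\in(0,1/4)$ so that $\sqrt\lambda\,U\le n^{-c}$.

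Write $u=\alpha+u_0$ with $u_0\in\mathcal H$. Integrate $\alpha^2\le2|u_0|^2+2U^2$ over $\Omega_\kappa$, whose $\omega$-measure is at least $cR$. This gives $\alpha^2\le C(|u|_{\mathcal H}^2/R+U^2)$. The same bound therefore holds for $|u_0(z)|^2$ on $\Omega_\kappa$.

Fix $z\in\Omega_\kappa$. On the disk $|\zeta-z|\le\kappa R$, the maximum principle gives $|Q_zu(\zeta)|\le2U/(\kappa R)$. The disk has $\omega$-measure at most $CR$. Outside it,
$$|Q_zu(\zeta)|^2\le\frac{2|u_0(\zeta)|^2+2|u_0(z)|^2}{|\zeta-z|^2},\qquad\int_{|\zeta-z|>\kappa R}\frac{d\omega(\zeta)}{|\zeta-z|^2}\le\frac CR .$$
By (F2), $Q_zu$ lies in the complexified $\mathcal H$, and $|Q_zu|_{\mathcal H}\le C(|u|_{\mathcal H}/R+U)$. Now (8) and Step 1 give
$$|\mathcal E(Q_zu)|\le C|\nu_0|/R+Cn^{-c}\le CM/R,\qquad z\in\Omega_\kappa.\tag{10}$$

**Step 3 – A compact family.** Let $\delta(w)=\operatorname{dist}(w,[-1,1])$. On the fixed connected domain $W=\{w:0<\delta(w)<\kappa\}$, define
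$$F(w)=\frac RM\,u(Rw)\,\mathcal C(Rw),\qquad B(w)=\frac1{MR}\int\frac{(y-x)^2}{y-Rw}\,d\nu(y).$$
Then $|B|\le1/\delta$. Insert the identity
$$\frac1{y-z}=\frac1{x-z}-\frac{y-x}{(x-z)^2}+\frac{(y-x)^2}{(x-z)^2(y-z)}$$
into (9), and use (10). We obtain
$$|F(w)|\le\frac{C\{1+|B(w)|\}}{|w-x/R|^2}\le\frac C{\delta(w)^3}.\tag{11}$$

Let $\Gamma=\{w:\delta(w)=\kappa/2\}$. The entire term in (9) contributes nothing to contour integrals, so
$$\frac1{2\pi i}\oint_{R\Gamma}(z-x)^k\,u(z)\,\mathcal C(z)\,dz=-\nu_k,\qquad k=0,1,2 .$$
Hence $|\nu_k|/R^k\le CM\max_\Gamma|F|$. Summing over $k$ gives $\max_\Gamma|F|\ge c$.

By Montel's theorem, the analytic functions on $W$ with $|F|\le C/\delta^3$ and $\max_\Gamma|F|\ge c$ form a compact family. None of them vanishes identically on the disk $\mathcal K=\{|w-i\kappa/4|\le\kappa/8\}$. Consequently $\max_{\mathcal K}|F|\ge c'$, for a constant $c'>0$ independent of $n$, $x$ and the data.

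**Step 4 – Passage to the center.** In the upper half-plane, $\operatorname{Im}B\ge0$, and so $|B+i|^2\ge1+|B|^2$. Put $\widetilde F=F/(B+i)$.

Consider the half-disk
$$\{w:|w-iy_0/R|\le\kappa/2,\ \operatorname{Im}w\ge y_0/R\}\subset W.$$
There $|w-x/R|\ge1/2$, so (11) bounds $|\widetilde F|$ by a constant. Also $\max_{\mathcal K}|\widetilde F|\ge c$, since $B$ is bounded on $\mathcal K$.

This half-disk is a translate of a fixed one, and $\mathcal K$ stays a fixed distance from its boundary. The segment $\{(t+iy_0)/R:|t|\le1\}$ lies at the middle of its diameter. It therefore has harmonic measure at least $c/R$ from every point of $\mathcal K$.

By (F4), $|F|\ge|\widetilde F|\ge e^{-CR}$ somewhere on the segment. Since $M\ge R^{-6}$, and $|u(t+iy_0)|\le e^{CR}$ by Lemma A.1(c), the result follows. ∎

**Lemma A.5 (Transfer to the regression functions).** *For each fixed $T$ there is $C$ such that, on $\mathcal A_n$ and for every $x\in E_n$,*
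$$\int_{-T}^T\log\frac3{|\mathcal E_x(\psi_t)|}\,dt\le CR .$$

**Proof.** Write $\Psi(t)=\mathcal E(\psi_t)$. Take $y_0=1+\pi/\beta$. By Lemma A.4, choose $z\in[-1,1]+iy_0$ with $|\mathcal C(z)|\ge e^{-C_1R}$.

**Step 1 – Localizing the Cauchy kernel.** Put $k=\lfloor R/(2\ell)\rfloor$, and define
$$\chi(\zeta)=\Big(\frac{1-e^{-i\zeta}}{i\zeta}\Big)^k=\Big(\int_0^1e^{-i\zeta s}ds\Big)^k,\qquad g(y)=\frac{\chi(y-z)}{y-z},\qquad h(y)=\frac{1-\chi(y-z)}{y-z}.$$
The function $h$ is entire. Using the maximum principle on $|\zeta-z|\le1$, we get
$$|h(\zeta)|\le\frac{4e^{k(|\operatorname{Im}\zeta|+y_0+1)}}{1+|\zeta-z|}.$$
By (F2), $|h|_{\mathcal H}^2\le e^{k^2\ell^2/2+O(k)}\le n^{1/4+o(1)}$. Thus (8) gives $|\mathcal E(h)|\le\sqrt\lambda\,|h|_{\mathcal H}\le n^{-1/4}$. Since $\mathcal E(g+h)=\mathcal C(z)$,
$$|\mathcal E(g)|\ge\tfrac12e^{-C_1R}.$$
On the half-plane $\operatorname{Im}y\le\pi/\beta$, the function $g$ is analytic and satisfies $|g(y)|\le\min\{1,(2/|y-z|)^k\}$.

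**Step 2 – Writing $g$ as a mixture.** For real $y$, we have $g(y)=\int\psi_t(y)\rho(t)\,dt$, with $\rho$ chosen as follows.

For Runge's function, take $\rho(t)=(\beta/\pi)\,g(t+i/\beta)$. The representation is then Poisson's formula for a half-plane.

For the logistic function, take
$$\rho(t)=\frac\beta{2\pi i}\{g(t+i\pi/\beta)-g(t-i\pi/\beta)\}.$$
At frequency $\xi$, the Fourier transforms of $\psi_0'$ and $\rho$ are $(\pi\xi/\beta)/\sinh(\pi\xi/\beta)$ and $(i\beta/\pi)\sinh(\pi\xi/\beta)\,\widehat g(\xi)$. Their product is the transform of $g'$. Both sides of the claimed representation vanish at $-\infty$, which proves it.

In both cases $|\rho|\le\beta$, and $|\rho(t)|\le\beta\{2/(|t|-1)\}^k$ for $|t|>1$. Since $|\Psi|\le2$ on the real line,
$$\tfrac12e^{-C_1R}\le2\beta T_0\max_{|t|\le T_0}|\Psi(t)|+4\beta\int_{T_0}^\infty\Big(\frac2{t-1}\Big)^kdt .$$
Because $k\sim R/(2\ell)$, a large enough constant $T_0\ge T$ makes the last term at most $\frac14e^{-C_1R}$. Hence $|\Psi(t_0)|\ge e^{-CR}$ for some $|t_0|\le T_0$.

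**Step 3 – From one location to most locations.** The function $\Psi$ is analytic and bounded by $3$ on the strip $|\operatorname{Im}t|<1/(2\beta)$. Map the strip conformally onto the unit disk, sending $t_0$ to $0$ and $\mathbb R$ to $(-1,1)$. The interval $[-T_0,T_0]$ is mapped into a fixed interval $[-\varrho,\varrho]$ with $\varrho<1$, and the derivative there is bounded below.

Factor $\Psi/3$ into a Blaschke product and a zero-free function $\Psi_1$ with $|\Psi_1|\le1$. Harnack's inequality gives $-\log|\Psi_1(w)|\le-C\log|\Psi_1(0)|$ on $[-\varrho,\varrho]$. For each zero $\zeta$,
$$\int_{-\varrho}^\varrho\log\Big|\frac{1-\bar\zeta w}{w-\zeta}\Big|\,dw\le C\log\frac1{|\zeta|},$$
because the left side is uniformly bounded and is $O(1-|\zeta|)$ as $|\zeta|\to1$. Summing these bounds gives
$$\int_{-T_0}^{T_0}\log\frac3{|\Psi(t)|}\,dt\le C\log\frac3{|\Psi(t_0)|}\le CR.$$
The integrand is nonnegative, so the lemma follows. ∎

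**Proof of Theorem 4.1.**

**Step 1 – Large predictions.** Under $\mathbb P_t$, identity (8) gives
$$\widehat m(x)=\psi_t(x)+v(x)\,\mathcal E_x(\psi_t)+s(x)^\top\varepsilon_S .$$
Call $x\in E_n$ *exceptional* if
$$|\mathcal E_x(\psi_t)|<\exp\{-R(\log R)^{1/4}\}\quad\text{or}\quad|s(x)^\top\varepsilon_S|>n^{-1/4}v(x).$$
Let $\pi_n(t)$ be the fraction of the $P$-measure of $E_n$ that is exceptional.

For each $x$, Lemma A.5 shows that the first condition holds on a set of $t\in[-T,T]$ of length at most $C(\log R)^{-1/4}$. By (3) and Chebyshev's inequality, the second has probability at most $\bar\sigma^2n^{-1/2}$ given the covariates. The covariate law does not depend on $t$, so Fubini's theorem gives
$$\int_{-T}^T\mathbb E_t\big[\pi_n(t)1_{\mathcal A_n}\big]\,dt\longrightarrow0 .$$

Let $\mathcal B_{n,t}$ be the event that $\mathcal A_n$ holds, $\pi_n(t)\le1/2$ and $P_nY^2\le\log n$. It is determined by the labeled sample, and $\int_{-T}^T\mathbb P_t(\mathcal B_{n,t}^c)\,dt\to0$.

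Put $b_n=\sqrt n\,e^{c_1\Lambda_n/2}$. Since $R(\log R)^{1/4}=o(\Lambda_n)$, Lemma A.3 gives $|\widehat m(x)|\ge2b_n$ at every nonexceptional $x\in E_n$. On $\mathcal B_{n,t}$, Lemma A.1(a) also gives $|\widehat m|\le C\log^{3/2}n<b_n$ on $[-1,1]$. On this event, therefore,
$$P(|\widehat m|\ge2b_n)\ge\frac{R^{1/4}}{4n},\qquad P(|\widehat m|<b_n)\ge\frac12.\tag{12}$$

**Step 2 – The large predictions do not cancel.** Condition on the labeled sample, on the event $\mathcal B_{n,t}$. The unlabeled predictions are then i.i.d., and $\Delta_n$ and any labeled terms of $P_N\widehat m$ are constants.

An interval of length $b_n$ cannot meet both $\{|y|\ge2b_n\}$ and $\{|y|<b_n\}$. By (12) and (F5), the sum of the unlabeled predictions falls in any given interval of length $b_n$ with conditional probability at most $CR^{-1/8}$. Hence
$$\mathbb P_t\big(|\widetilde\theta-\theta_0|\le b_n/(2N)\big)\le\mathbb P_t(\mathcal B_{n,t}^c)+CR^{-1/8}.$$
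This proves the claim about $\widetilde\theta$, with $c=c_1/4$.

**Step 3 – The variance estimate.** By (12), with conditional probability tending to one uniformly on $\mathcal B_{n,t}$, two unlabeled predictions differ by at least $b_n$. Then $\widehat V_0\ge b_n^2/(2N^2)$. Theorem 4.2(ii) gives the claim about $\widehat V_{\rm VC}$.

Finally, convergence in $L_1[-T,T]$ for every $T$ yields, by a diagonal argument, one subsequence along which both probabilities tend to zero for almost every $t$. ∎
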